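# Additive Security Games: The Limits of Payoff Optimization at Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a defender who chooses the attacker's payoffs in an additive security game, from given intervals or from their endpoints, to minimize her loss at her best Nash equilibrium. Clanin and Bhattacharya proposed a pseudopolynomial procedure for the endpoint problem with disjoint intervals and distinct payoffs. We determine how far this can be improved. Let $m$ be the number of targets, $W$ the largest attacker payoff, and $\kappa$ the largest number of intervals sharing a point. Even with one resource per player, both problems are strongly NP-hard, and under the Exponential Time Hypothesis neither has a $2^{o(\kappa)}(mW)^{O(1)}$ algorithm. With disjoint intervals and distinct payoffs, the endpoint problem remains NP-hard to approximate within any constant factor. Under the Strong Exponential Time Hypothesis, no such approximation runs in time $W^{1-\gamma}2^{o(m)}$ for any $\gamma>0$. For any numbers of resources and up to polynomial factors, we solve the interval problem in time $2^\kappa$ and the endpoint problem with distinct payoffs in time $2^\kappa W$. Finally, we give an additive fully polynomial approximation scheme for the interval problem.

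## 1. Introduction

Security games model an attacker and a defender who spread limited resources over a set of targets (Kiekintveld et al., 2009). When payoffs are additive over targets and resources are homogeneous, a Nash equilibrium can be found in polynomial time, even if several targets are attacked at once (Korzhyk et al., 2011a). A defender can often also influence the payoffs, for instance by setting fines or changing the apparent value of a target. She then faces the problem of choosing the best game to play.

Shi et al. (2018) studied this problem for Stackelberg equilibria with a single attacker resource. When each attacker payoff ranges over an interval, they solve it in polynomial time by examining a few choices of endpoints. Clanin and Bhattacharya (2022) considered several attacker resources and introduced the variant in which only endpoints may be chosen. They show that the Stackelberg versions are weakly NP-hard. That hardness comes from computing a single Stackelberg equilibrium, so it says nothing about the Nash versions.

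For Nash equilibria, Clanin and Bhattacharya propose a pseudopolynomial procedure for the endpoint problem, assuming disjoint intervals and distinct payoffs. They state no exponent and no lower bound, and they list the complexity of the interval problem as future work. They also state that the interval problem is polynomial for a single attacker resource, because a Stackelberg strategy is then a Nash strategy (Korzhyk et al., 2011b). That theorem concerns only the defender's strategy. The attacker's strategy, and hence the defender's loss, can differ between the two solution concepts. We show that the statement is false unless P = NP. We know of no earlier hardness result for either Nash problem.

Our contributions are as follows. The lower bounds hold already with one resource per player, and the algorithms allow any numbers of resources.

1. With disjoint intervals and distinct payoffs, the endpoint problem is NP-hard to approximate within any constant factor. Under the Strong Exponential Time Hypothesis (SETH), time $W^{1-\gamma}2^{o(m)}$ does not suffice (Theorem 1).
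2. Without disjointness, both problems are strongly NP-hard. Under the Exponential Time Hypothesis (ETH), they need time exponential in the overlap $\kappa$ (Theorem 2).
3. If just two attacker payoffs coincide, the endpoint problem is strongly NP-hard to approximate within any constant factor, even for $\kappa=2$ (Theorem 3).
4. Up to polynomial factors, the interval problem can be solved in time $2^\kappa$, and the endpoint problem with distinct payoffs in time $2^\kappa W$ (Theorem 4). In particular, the interval problem is polynomial for disjoint intervals.
5. For arbitrary overlap, the interval problem has an additive fully polynomial approximation scheme (Theorem 5).

### 1.1. Problem Formulation

Let $T=\{1,\dots,m\}$ and $1\le k_a,k_d<m$. Strategies are marginal vectors $\alpha,\beta\in[0,1]^m$ with $\sum_i\alpha_i=k_a$ for the attacker and $\sum_i\beta_i=k_d$ for the defender. An attack on target $i$ pays the attacker $u_i$ if $i$ is uncovered and $p_i$ if it is covered, where $0<p_i<u_i$. It costs the defender $\ell_i+d_i$ and $\ell_i$ respectively, where $\ell_i,d_i>0$. In the notation of Clanin and Bhattacharya, $u_i,p_i,\ell_i,d_i$ are $U_a^u(i),U_a^c(i),-U_d^c(i),\Delta_d(i)$.

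Define the mutually inverse decreasing functions
$$g_i(b)=(1-b)u_i+bp_i,\qquad h_i(c)=\frac{u_i-c}{u_i-p_i}.$$
The attacker maximizes $\sum_i\alpha_ig_i(\beta_i)$. The defender minimizes her *loss*
$$\Lambda(\alpha,\beta)=\sum_i\alpha_i\bigl(\ell_i+(1-\beta_i)d_i\bigr).$$
Each player puts mass on the targets of greatest marginal value, which gives the following known description (Korzhyk et al., 2011a).

**Observation 1.** A pair of strategies is a Nash equilibrium if and only if there are thresholds $c$ and $\lambda\ge0$ such that, for all $i$,
$$\alpha_i>0\Rightarrow g_i(\beta_i)\ge c,\qquad \alpha_i<1\Rightarrow g_i(\beta_i)\le c,\tag{A}$$
$$\beta_i>0\Rightarrow \alpha_id_i\ge\lambda,\qquad \beta_i<1\Rightarrow\alpha_id_i\le\lambda.\tag{D}$$
One may always take $\lambda=\lambda(\alpha)$, the $k_d$-th largest of the numbers $\alpha_id_i$.

Under (D) we have $\alpha_id_i(1-\beta_i)=\min(\alpha_id_i,\lambda)-\lambda\beta_i$. Hence, whenever (D) holds and $\sum_i\beta_i=k_d$,
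$$\Lambda(\alpha,\beta)=\sum_i\bigl(\alpha_i\ell_i+\min(\alpha_id_i,\lambda)\bigr)-\lambda k_d.\tag{1}$$
In particular, the equilibrium loss depends only on $\alpha$.

An instance consists of $k_a,k_d$, positive integers $\ell_i,d_i$, and integer *bounds* $0<p_i^-\le p_i^+<u_i^-\le u_i^+$. A *design* is a choice of all attacker payoffs.

**Problem 1 (intervals).** Minimize $\Lambda$ over all designs with $p_i\in[p_i^-,p_i^+]$ and $u_i\in[u_i^-,u_i^+]$, and over their Nash equilibria.

**Problem 2 (endpoints).** Do the same with $p_i\in\{p_i^-,p_i^+\}$ and $u_i\in\{u_i^-,u_i^+\}$.

The minimum, denoted $\mathrm{OPT}$, exists by compactness. Let $W=\max_iu_i^+$ and $L=\max_i(\ell_i+d_i)$. The *overlap* $\kappa$ is the largest number of the $2m$ intervals that share a point. The procedure of Clanin and Bhattacharya uses two assumptions.

**Assumption 1.** In every design the $2m$ attacker payoffs are distinct. The numbers $d_i$ are distinct.

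**Assumption 2.** The intervals $[p_i^-,p_i^+]$ are pairwise disjoint, and so are the intervals $[u_i^-,u_i^+]$.

Assumption 2 implies $\kappa\le2$. We use two published results.

- Under ETH, 3SAT with $N$ clauses has no $2^{o(N)}$ algorithm (Impagliazzo et al., 2001).
- Under SETH, for every $\gamma>0$ there is $\delta>0$ such that SubsetSum with $n$ integers and target $B$ has no $O(B^{1-\gamma}2^{\delta n})$ algorithm (Abboud et al., 2022).

## 2. Lower Bounds

### 2.1. Structural Analysis with One Resource per Player

Throughout Section 2 we take $k_a=k_d=1$, until Remark 2. The function
$$H(c)=\sum_i\max(0,h_i(c))$$
is continuous, and strictly decreasing where it is positive. Let $c^*$ be the unique solution of $H(c^*)=1$. The next lemma is the standard description of these games (cf. Kiekintveld et al., 2009; Korzhyk et al., 2011b).

**Lemma 1.** *The equilibria are exactly the pairs $\beta_i=\max(0,h_i(c^*))$, $\alpha_i=\lambda x_i/d_i$, where $\lambda>0$ normalizes $\alpha$ and*
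$$x_i=1\text{ if }u_i>c^*,\qquad x_i\in[0,1]\text{ if }u_i=c^*,\qquad x_i=0\text{ if }u_i<c^*.$$
*For every real $t$, such an equilibrium satisfies*
$$\Lambda-t=\lambda\Bigl(\sum_ix_i\,\frac{\ell_i+d_i-t}{d_i}-1\Bigr).\tag{2}$$

*Proof.* Given an equilibrium, let $c=\max_ig_i(\beta_i)$ and $\lambda=\max_i\alpha_id_i>0$. If $\beta_i>0$, then $\alpha_id_i=\lambda$, so $\alpha_i>0$ and $\beta_i=h_i(c)$. If $\beta_i=0$, then $u_i\le c$. Thus $\beta_i=\max(0,h_i(c))$ for all $i$, and $c=c^*$. A target with $u_i>c^*$ has $\beta_i>0$, hence $x_i=1$. A target with $u_i<c^*$ is not attacked.

Conversely, every listed pair satisfies (A) and (D). Finally, (2) follows from $\Lambda=\sum_i\alpha_i(\ell_i+d_i)-\lambda$ and $\sum_i\alpha_i=1$. ∎

The loss can therefore jump when $c^*$ passes a payoff $u_i$. We make this jump as large as possible. Call target $m-1$ the *decoy* and target $m$ the *trap*.

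**Lemma 2.** *Let $0<\varepsilon<1/2$. There are integer defender payoffs, with distinct $d_i$ and $L=O(m/\varepsilon^3)$, such that in every equilibrium of every design:*

*(i) if $x_{m-1}=1$ and $x_m=0$, then $\Lambda\le\varepsilon L$;*

*(ii) if $x_{m-1}=x_m$, then $\Lambda\ge(1-\varepsilon)L$.*

*Proof.* Let $R=\lceil2/\varepsilon\rceil$ and $L=2mR^3$. Set $d_i=mR^2+i$ for $i\le m-2$, $d_{m-1}=R$ and $d_m=1$. Set $\ell_{m-1}=1$, and $\ell_i=L-d_i$ for all other $i$. An attack on the decoy costs at most $R+1\le L/R$. Any other attack costs between $(1-1/R)L$ and $L$.

In case (i), $\alpha_m=0$ and $\alpha_i\le\alpha_{m-1}/(mR)$ for $i\le m-2$. Hence $\Lambda\le2L/R$. In case (ii), $\alpha_{m-1}=\alpha_m/R\le1/R$. Hence $\Lambda\ge(1-1/R)^2L$. ∎

**Example 1.** Use the defender payoffs of Lemma 2 with the following attacker payoffs.

| Target | 1 | 2 | 3 (decoy) | 4 (trap) |
|---|---|---|---|---|
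| $p_i$ | 1 | 2 | 3 | 4 |
| $u_i$ | $[15,70]$ | 14 | 12 | 10 |

The choice $u_1=15$ gives $c^*<10$, and $u_1=70$ gives $c^*>12$. Both lose at least $(1-\varepsilon)L$. The choice $u_1=20$ gives $10<c^*<12$ and loses at most $\varepsilon L$. So the endpoint designs that suffice for Stackelberg equilibria can be arbitrarily bad for Nash equilibria.

### 2.2. Disjoint Intervals

**Theorem 1.** *Fix $0<\varepsilon<1/2$. Consider Problem 2 with $k_a=k_d=1$ and $\kappa=1$, under Assumptions 1 and 2. It is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon L$ from $\mathrm{OPT}\ge(1-\varepsilon)L$. Under SETH, this cannot be done in time $W^{1-\gamma}2^{o(m)}$ for any $\gamma>0$.*

*Proof.* Take a SubsetSum instance $a_1,\dots,a_n$ with target $B$. We may assume $n\ge4$ and $1\le a_i\le B$. Put
$$m=n+2,\qquad Q=(n^2+n+1)B,\qquad C=2mQ.$$
Use the defender payoffs of Lemma 2. Fix $p_i=i$ for all $i$, and fix $u_{m-1}=C+1$ and $u_m=C$.

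Give each target $i\le n$ the two *weights* $2iB/Q$ and $(2iB+a_i)/Q$, which lie in $(0,1/2]$. The two permitted values of $u_i$ are
$$u_i=i+\Bigl\lceil\frac{C-i}{1-y}\Bigr\rceil=\Bigl\lceil\frac{C-iy}{1-y}\Bigr\rceil,\qquad y\text{ a weight of }i.$$
This value lies between $C/(1-y)-n$ and $C/(1-y)+1$. The $2n$ weights are distinct positive multiples of $1/Q$, and they increase with $i$. Raising $y$ by $1/Q$ raises $C/(1-y)$ by at least $2m$. Hence the intervals are disjoint and lie above $C+1$. So $\kappa=1$, both assumptions hold, and $W\le2C=O(n^3B)$.

A design corresponds to the set $S\subseteq\{1,\dots,n\}$ of targets given their larger weight. Its chosen weights $y_i$ sum to
$$Y=1+\frac{\sum_{i\in S}a_i-B}{Q}.$$
For $i\le n$, write $s=C-i$ and $r=s/(1-y_i)>s$. Then
$$h_i(C)=1-\frac{s}{\lceil r\rceil}\ge y_i,\qquad h_i(C+1)<1-\frac{s+1}{r+1}<y_i.$$
The decoy contributes a positive amount to $H(C)$, and neither the decoy nor the trap contributes to $H(C+1)$. Also, $u_i-p_i\ge C-m$ for every $i$. Therefore
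$$H(C+1)<Y<H(C),\qquad H(C)-H(C+1)\le\frac m{C-m}<\frac1Q.$$

If $S$ sums to $B$, then $Y=1$, so $C<c^*<C+1$. The equilibrium is unique, and Lemma 2(i) applies. Otherwise $|Y-1|\ge1/Q$, so $1\notin[H(C+1),H(C)]$ and $c^*\notin[C,C+1]$. Then Lemma 2(ii) applies to every equilibrium.

This proves NP-hardness. An algorithm with running time $W^{1-\gamma}2^{o(m)}$, where we may assume $\gamma<1$, would solve SubsetSum in time $B^{1-\gamma}2^{o(n)}$, contrary to SETH. ∎

### 2.3. Overlapping Intervals

Equilibrium probabilities are ratios of payoffs, so small integer payoffs can produce sums with a very large common denominator. The idea of encoding one constraint per prime denominator is taken from Wojtczak (2018), who proved that SubsetSum with rational data is strongly NP-hard. We give the version that we need.

Take a 3SAT formula with $N$ clauses. Replace each frequently occurring variable by copies joined in a cycle of implications (Tovey, 1984). This gives an equisatisfiable formula of size $O(N)$ in which each variable occurs in at most three clauses. Introduce a $0/1$ unknown for each literal and two slack unknowns for each clause. Impose the following equations:

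- for each variable, its two literals sum to $1$;
- for each clause, its literals and its slack unknowns sum to $3$;
- the empty equation $0=0$.

The system is solvable if and only if the formula is satisfiable. It has $n=O(N)$ unknowns and $E=O(N)$ equations, where $n\ge4$ and $E\ge3$. Each unknown occurs in at least one and at most four equations.

Let $r_e$ be the right side of equation $e$. Assign the prime $q_e=2$ to the empty equation, and the first $E-1$ primes greater than $3$ to the others. Define
$$w_i=\sum_{e\ni i}\frac1{q_e}\in(0,1),\qquad w_0=\sum_e\frac{r_e}{q_e}>0,\qquad P=\prod_eq_e.$$
For $1\le i\le n$, the numerator and denominator of $w_i$ are $N^{O(1)}$. Write $w(S)=\sum_{i\in S}w_i$, and use the same notation for other weights.

**Lemma 3.** *For $S\subseteq\{1,\dots,n\}$, the number $w(S)-w_0$ is an integer multiple of $2/P$. It is zero if and only if the indicator vector of $S$ solves the system.*

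*Proof.* We have $w(S)-w_0=\sum_e(n_e-r_e)/q_e$, where $n_e$ counts the members of $S$ in equation $e$. The empty equation contributes nothing, which gives the first claim. If the sum vanishes, multiplying by $P$ and reducing modulo $q_e$ shows that $q_e$ divides $n_e-r_e$. For a nonempty equation $|n_e-r_e|\le3<q_e$, so $n_e=r_e$. The converse is immediate. ∎

In the next reduction, the attacker's incentives enforce $w(S)\ge w_0$ and the defender's objective enforces $w(S)\le w_0$.

**Theorem 2.** *Let $k_a=k_d=1$. For both Problem 1 and Problem 2, deciding whether $\mathrm{OPT}\le t$ is NP-hard when $t$ and all data are integers of size $m^{O(1)}$. For Problem 2 this holds under Assumption 1. Under ETH, these instances cannot be solved in time $2^{o(m)}$, and hence not in time $2^{o(\kappa)}(mW)^{O(1)}$.*

*Proof.* For each equation choose an integer $b_e\in(q_e,2q_e]$ with $(r_e+b_e)P/q_e\equiv1\pmod{q_e}$. By the Chinese remainder theorem,
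$$w_0+\sum_e\frac{b_e}{q_e}=Z+\frac1P$$
for an integer $Z$, and $E\le Z\le3E$.

There are $m=n+E+1$ targets: the *items* $1,\dots,n$, the set $F=\{n+1,\dots,n+E\}$, and a trap $m$. Assign two families of weights:
$$y_i=\frac{w_i}Z,\quad y_i'=\frac{w_i}E\quad(i\le n),\qquad y_{n+e}=\frac{b_e}{q_eZ},\quad y'_{n+e}=\frac{1-r_e/q_e}E,\qquad y'_m=2.$$
All $y_i$ lie in $(0,1)$ and all $y_i'$ are positive. For every set $S$ of items,
$$y(S\cup F)=1+\frac{w(S)-w_0+1/P}{Z},\qquad y'(S\cup F)=1+\frac{w(S)-w_0}{E}.\tag{3}$$

*Attacker payoffs.* For $i<m$ write $y_i=a_i/(a_i+a_i')$ in lowest terms. Choose integers $s_i>m$ so that the products $s_ia_i$ strictly increase and the products $s_ia_i'$ are distinct. To do so, start from $s_0a_0=0$ and select $s_i$ among the first $m$ integers above $m+s_{i-1}a_{i-1}/a_i$. Then $s_ia_i\le s_{i-1}a_{i-1}+2ma_i$, so all these numbers are $N^{O(1)}$. Put
$$C=2+\max_is_ia_i',\qquad p_i=C-s_ia_i',\qquad u_i^+=C+s_ia_i\quad(i<m).$$
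Let $u_i^-=C-i$ for items and $u_i^-=u_i^+$ on $F$. Fix $p_m=1$ and $u_m=C$. For $i<m$, every permitted $u_i$ gives $h_i(C)\le y_i$, with equality at $u_i^+$.

*Defender payoffs.* Choose distinct integers $d_i=N^{O(1)}$ such that each $y_i'd_i$ is a positive integer. Put $t=1+\max_id_i$ and $\ell_i=t+(y_i'-1)d_i>0$. Every endpoint design satisfies Assumption 1, and (2) becomes
$$\Lambda-t=\lambda\Bigl(\sum_ix_iy_i'-1\Bigr).$$

*Soundness.* Consider any equilibrium of any design in the intervals. If $c^*<C$, then $x_m=1$ and $\Lambda>t$.

Otherwise $c^*\ge C$. Let $S$ be the set of items with $u_i>c^*$. Then $1=H(c^*)\le y(S\cup F)$, so (3) and Lemma 3 give $w(S)\ge w_0$. In particular $S$ is nonempty. Since the $u_i^+$ increase for $i<m$, every target in $F$ also has $u_i>c^*$. Thus $x_i=1$ on $S\cup F$, and
$$\Lambda-t\ge\lambda\,\frac{w(S)-w_0}E\ge0.$$
So $\Lambda\le t$ forces $w(S)=w_0$, and the formula is satisfiable.

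*Completeness.* Suppose $w(S_0)=w_0$. Choose $u_i^+$ on $S_0$ and $u_i^-$ on the other items. Then $H(C)=y(S_0\cup F)>1$, so $c^*>C$. The set $S$ defined above is contained in $S_0$ and satisfies $w(S)\ge w_0$, so $S=S_0$. Every target outside $S_0\cup F$ has $u_i\le C<c^*$. Hence the equilibrium is unique, and (3) gives $\Lambda=t$.

The ETH bound follows from $\kappa\le m=O(N)$. ∎

**Remark 1.** Theorems 1 and 2 do not depend on how equilibria are selected. In positive instances the good design has a unique equilibrium. In negative instances the bound holds for every equilibrium.

### 2.4. Special Case: Two Equal Payoffs

The next result does use the convention that the defender obtains her best equilibrium.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. For Problem 2 with $k_a=k_d=1$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon L$ from $\mathrm{OPT}\ge(1-\varepsilon)L$ when all data are integers of size $m^{O(1)}$. This holds even if the $2m$ intervals are pairwise disjoint except that two of them are the same single point.*

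*Proof.* Use the system of Section 2.3. Put $\nu=n+E$, $m=\nu+2$ and $Q=\nu(\nu+1)+E$. Give target $i\le n$ the two weights $2i/Q$ and $(2i+w_i)/Q$. Give target $i=n+e$ the single weight $(2i+1-r_e/q_e)/Q$. All weights lie in $[2/Q,1/2]$, and each weight of target $i+1$ exceeds each weight of target $i$ by at least $1/Q$.

Let $M_i$ be the product of the numerators of $1-y$ over the weights $y$ of target $i$. Put $M=\max_iM_i$ and $C=2mMQ$. For $i\le\nu$, fix $p_i\in(iM,(i+1)M]$ so that $M_i$ divides $C-p_i$. For each weight $y$ of $i$, permit the integer value
$$u_i=p_i+\frac{C-p_i}{1-y},$$
which gives $h_i(C)=y$ exactly. This value lies between $C/(1-y)-mM$ and $C/(1-y)$. Since $C/Q=2mM$, the intervals are disjoint and lie above $C$. Fix $u_{m-1}=u_m=C$, $p_{m-1}=mM+1$ and $p_m=mM+2$, and use the defender payoffs of Lemma 2.

If $S\subseteq\{1,\dots,n\}$ is the set of targets given their larger weight, then $H(C)=1+(w(S)-w_0)/Q$. When $w(S)=w_0$ we have $c^*=C$, and Lemma 1 provides an equilibrium with $x_{m-1}=1$ and $x_m=0$. Otherwise $c^*\ne C$, and every equilibrium has $x_{m-1}=x_m$. Lemmas 2 and 3 complete the proof. ∎

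**Remark 2.** Theorems 1–3 also hold for $k_a=k_d=k$, for each fixed $k$. Add $k-1$ targets with fixed distinct attacker payoffs just above $W$, with $\ell_i=1$, and with distinct $d_i$ just above all earlier ones. At equilibrium these targets are attacked with certainty, and hence covered with certainty. The remaining resources play the original game, so every loss grows by $k-1$. Taking $R\ge\max(k,3/\varepsilon)$ in Lemma 2 preserves the gap.

## 3. Exact Optimization

We now show that the lower bounds are attained, for arbitrary $k_a$ and $k_d$. Like Clanin and Bhattacharya, we enumerate the positions of the thresholds. Their procedure then calls SubsetSum on ratios with different denominators, a problem which is strongly NP-hard in general. Lemma 7 below shows that precision of order $1/W$ is enough here, and our proofs do not rely on their procedure.

### 3.1. Structure of Optimal Equilibria

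A *cell* is an interval $I=[a,b]$ where either $a=b$ is a bound, or $a<b$ are consecutive among all the bounds. There are at most $8m$ cells. The threshold $c$ of an equilibrium lies in some cell, because some $\alpha_i$ is positive and some $\alpha_j$ is less than $1$. Write $\theta_i=\min(1,\lambda/d_i)$.

**Observation 2.** Conditions (A) and (D) for target $i$ imply
$$c>u_i\Rightarrow\alpha_i=0,\quad c>p_i\Rightarrow\alpha_i\le\theta_i,\quad c<u_i\Rightarrow\alpha_i\ge\theta_i,\quad c<p_i\Rightarrow\alpha_i=1.$$
The outer implications are immediate. If $\alpha_i>\theta_i$, then $\beta_i=1$, so $p_i\ge c$. If $\alpha_i<\theta_i$, then $\beta_i=0$, so $u_i\le c$.

Call target $j$ *exceptional* if $0<\alpha_j<1$ and $\alpha_jd_j\ne\lambda(\alpha)$. Call an equilibrium *basic* if it is of one of two types:

- Type 1: no target is exceptional.
- Type 2: exactly one target $j$ is exceptional, and some target $k$ has $\alpha_k=1$ and $d_k=\lambda(\alpha)$.

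**Lemma 4.** *In every game, some equilibrium of least loss is basic.*

*Proof.* Fix $\beta$ from an equilibrium of least loss. The vectors $\alpha$ that form an equilibrium with $\beta$ constitute a polytope, on which $\Lambda$ is linear. Take an optimal vertex $\alpha$, and let $\lambda=\lambda(\alpha)$.

If two targets were exceptional, a small mass could be moved between them in either direction while preserving (A) and (D). This is impossible at a vertex.

Suppose exactly one target $j$ is exceptional. As $k_a$ is an integer, another coordinate of $\alpha$ is fractional, so $\lambda>0$. If there is no $k$ as in Type 2, then every target with $\alpha_id_i=\lambda$ is fractional. Multiply these coordinates and $\lambda$ by $1\pm\eta$, and adjust $\alpha_j$ to preserve the sum. For small $\eta$, both signs preserve (A) and (D). This is again impossible at a vertex. ∎

From now on, $\mathrm{poly}$ denotes a polynomial in the binary length of the instance.

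**Lemma 5.** *In time $2^\kappa\,\mathrm{poly}$ one can list attacker strategies which include the vector $\alpha$ of every basic equilibrium of every design.*

*Proof.* Enumerate the smallest cell containing $c$. This determines the position of $c$ relative to every bound. A target that is not exceptional has $\alpha_i\in\{0,\theta_i,1\}$, and we call this choice of expression its *label*.

By Observation 2, the label is determined if $c$ lies in neither interval of the target. It can be taken from $\{0,\theta_i\}$ if $c\in[u_i^-,u_i^+]$, and from $\{\theta_i,1\}$ if $c\in[p_i^-,p_i^+]$. So there are at most $2^\kappa$ labelings.

For Type 1, solve the piecewise linear equation $\sum_i\alpha_i=k_a$ for $\lambda$. Each coordinate is nondecreasing in $\lambda$, so all solutions give the same $\alpha$. For Type 2, enumerate $j$ and $k$, set $\lambda=d_k$, and obtain $\alpha_j$ from the sum. Discard any vector that is not a strategy. ∎

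### 3.2. Computing an Optimal Design

It remains to decide whether a given $\alpha$ occurs in an equilibrium. Fix $\alpha\in[0,1]^m$ and $\lambda\ge0$. For each target, fix a *box* of permitted payoffs $(p_i,u_i)$. This is the whole rectangle in Problem 1, and one of its corners in Problem 2. Let $g_i^\pm$ and $h_i^\pm$ be the functions of the upper and lower corners of the box.

Condition (D) confines $\beta_i$ to a set $D_i$. It equals $\{0\}$, $[0,1]$ or $\{1\}$ according as $\alpha_id_i$ is below, equal to or above $\lambda$. Some payoffs in the box satisfy (A) for $\beta_i\in D_i$ exactly when
$$\alpha_i<1\Rightarrow\beta_i\ge h_i^-(c),\qquad \alpha_i>0\Rightarrow\beta_i\le h_i^+(c).$$
So the permitted $\beta_i$ form an interval $[\sigma_i(c),\tau_i(c)]$, where
$$\sigma_i(c)=\max(\min D_i,\,h_i^-(c)),\qquad\tau_i(c)=\min(\max D_i,\,h_i^+(c)).$$
Here $h_i^-$ is omitted if $\alpha_i=1$, and $h_i^+$ is omitted if $\alpha_i=0$. Both functions are continuous and nonincreasing.

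Over the box and over $D_i$, the attacker's payoff takes exactly the values from $g_i^-(\max D_i)$ to $g_i^+(\min D_i)$. Hence the interval is nonempty exactly when
$$\alpha_i<1\Rightarrow c\ge g_i^-(\max D_i),\qquad\alpha_i>0\Rightarrow c\le g_i^+(\min D_i).\tag{4}$$
These $c$ form a closed interval $K_i$, whose finite endpoints are bounds. So if $c\in K_i$ lies in a cell, the smallest cell containing $c$ lies in $K_i$.

**Lemma 6.** *Let a cell $I=[a,b]$ lie in every $K_i$. There exist $c\in I$, payoffs in the boxes, and a defender strategy $\beta$ satisfying (A) and (D) if and only if*
$$\sum_i\sigma_i(b)\le k_d\le\sum_i\tau_i(a).\tag{5}$$
*They can then be found in polynomial time.*

*Proof.* Necessity follows from monotonicity. For sufficiency, consider the sets of $c\in I$ with $\sum_i\sigma_i(c)\le k_d$ and with $\sum_i\tau_i(c)\ge k_d$. They are closed and nonempty. They cover $I$, since $\sigma_i\le\tau_i$ on $I$. Hence they intersect, and any common point admits a suitable $\beta$. A linear program finds $(c,\beta)$. Suitable payoffs lie on the segment between the lower and upper corners of each box. ∎

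**Lemma 7.** *Consider a basic equilibrium of an endpoint design with distinct attacker payoffs. Take $\lambda=\lambda(\alpha)$, and let the boxes be the payoffs of this design. Then some cell $[a,b]\subseteq\bigcap_iK_i$ satisfies (5) and*
$$\sum_i\tau_i(a)-\sum_i\sigma_i(b)\ge1/W.$$

*Proof.* Any cell inside $K=\bigcap_iK_i$ that contains the threshold $c$ satisfies (5). Each difference $\tau_i(a)-\sigma_i(b)$ is then nonnegative, so it suffices to find one that is at least $1/W$.

For Type 2, the set $D_j$ is a singleton, so (4) gives $c\in\{p_j,u_j\}$. Take $a=b=c$. Target $k$ has $\alpha_k=1$ and $D_k=[0,1]$, so $u_k\ge c$. Distinctness and integrality give $u_k\ge c+1$. Hence $\sigma_k(c)=0$ and $\tau_k(c)\ge1/W$.

For Type 1, we claim that $K$ is not a single point. Otherwise a lower limit in (4) equals an upper limit. By distinctness, these are the same payoff of the same target $j$. Then $0<\alpha_j<1$ and $D_j$ is a singleton, so $j$ is exceptional, a contradiction.

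We can therefore choose a cell with $c\in[a,b]\subseteq K$ and $b\ge a+1$. By the definition of $\lambda(\alpha)$, some target $k$ has $D_k=[0,1]$. There are three cases.

- If $0<\alpha_k<1$, then $p_k\le a<b\le u_k$, and the difference is $h_k(a)-h_k(b)\ge1/W$.
- If $\alpha_k=1$, then $b\le u_k$, so $\sigma_k(b)=0$ and $\tau_k(a)\ge1/W$.
- If $\alpha_k=0$, then $a\ge p_k$, so $\tau_k(a)=1$ and $\sigma_k(b)\le1-1/W$. ∎

**Theorem 4.** *For all $k_a$ and $k_d$, Problem 1 can be solved in time $2^\kappa\,\mathrm{poly}$. If every endpoint design has distinct attacker payoffs, Problem 2 can be solved in time $2^\kappa W\,\mathrm{poly}$.*

*Proof.* We test each $\alpha$ from Lemma 5, with $\lambda=\lambda(\alpha)$, against each cell $I=[a,b]$. A successful test will produce a design with an equilibrium $(\alpha,\beta)$. We return the successful $\alpha$ of least loss (1). By Lemma 4, it suffices that every basic equilibrium passes the test for some cell.

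For Problem 1, check (5) and that $I\subseteq K_i$ for all $i$, and apply Lemma 6. Every equilibrium passes on the smallest cell containing its threshold.

For Problem 2, keep for each target those of its at most four corners for which $I\subseteq K_i$. We must select one corner per target so that (5) holds. By Lemma 7, we need only succeed when some such selection also satisfies
$$\sum_i\sigma_i(b)\le k_d-\frac1{2W}\qquad\text{or}\qquad\sum_i\tau_i(a)\ge k_d+\frac1{2W}.$$

For the first case, round each $\sigma_i(b)\in[0,1]$ up to a multiple of $1/(2mW)$. The rounded sum of that selection is still at most $k_d$. Run a dynamic program over the targets. For each of the $O(m^2W)$ rounded sums, it stores a selection maximizing the exact value of $\sum_i\tau_i(a)$. It thus finds a selection satisfying (5). The stored values are rationals with $O(m\log W)$ bits.

For the second case, round each $\tau_i(a)$ down and minimize the exact value of $\sum_i\sigma_i(b)$. We run both programs and apply Lemma 6 to any selection found. ∎

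**Corollary 1.** *If $\kappa=O(\log m)$, and in particular under Assumption 2, Problem 1 is solvable in polynomial time. If Assumption 1 also holds, Problem 2 is solvable in time $W\,\mathrm{poly}$.*

**Remark 3.** Each feature of Theorem 4 is needed. Under SETH, the exponent of $W$ cannot be lowered (Theorem 1). Under ETH, $2^\kappa$ cannot be replaced by $2^{o(\kappa)}$, even at the price of any power of $W$ (Theorem 2). Unless P = NP, distinctness cannot be dropped (Theorem 3).

## 4. Approximate Optimization over Intervals

We finally show that Problem 1 has no gap of the kind found in Theorem 1. The loss can jump under small changes of the payoffs, but it is stable under changes of the attacker's budget.

**Lemma 8.** *Fix a game. Suppose $\alpha,\beta\in[0,1]^m$ satisfy (A), (D) and $\sum_i\beta_i=k_d$. Then the game has an equilibrium of loss at most $\Lambda(\alpha,\beta)+L\,|k_a-\sum_i\alpha_i|$.*

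*Proof.* For $\eta>0$, subtract $\frac\eta2\|\alpha'-\alpha\|_2^2$ from the attacker's payoff for playing $\alpha'$. The resulting concave game, with budgets $k_a$ and $k_d$, has an equilibrium $(\alpha',\beta')$ (Rosen, 1965). For some thresholds $c'$ and $\lambda'$ it satisfies (D), and it satisfies (A) with $g_i(\beta_i')-\eta(\alpha_i'-\alpha_i)$ in place of $g_i(\beta_i')$.

Put $\xi=\alpha'-\alpha$ and $\zeta=\beta'-\beta$, so that $\sum_i\zeta_i=0$. Subtracting the conditions for the two pairs gives
$$\xi_i>0\Rightarrow(u_i-p_i)\zeta_i<c-c',\qquad \xi_i<0\Rightarrow(u_i-p_i)\zeta_i>c-c',$$
$$\zeta_i>0\Rightarrow d_i\xi_i\ge\lambda'-\lambda,\qquad\zeta_i<0\Rightarrow d_i\xi_i\le\lambda'-\lambda.$$

Suppose $c\le c'$ and some $\xi_i>0$. Then $\zeta_i<0$, so $\lambda'>\lambda$. Some $k$ has $\zeta_k>0$. It follows that $\xi_k>0$ and then that $\zeta_k<0$, a contradiction. Thus $c\le c'$ implies $\xi\le0$. Symmetrically, $c\ge c'$ implies $\xi\ge0$. In both cases $\|\xi\|_1=|k_a-\sum_i\alpha_i|$.

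Let $\eta\to0$ along a convergent subsequence. The limit $(\alpha',\beta')$ is an equilibrium of the original game, with the same value of $\|\xi\|_1$. Since $\beta'$ is a best response,
$$\Lambda(\alpha',\beta')\le\Lambda(\alpha',\beta)\le\Lambda(\alpha,\beta)+L\|\xi\|_1.\qquad∎$$

**Theorem 5.** *Given any instance of Problem 1 and $\varepsilon>0$, one can find a design that has an equilibrium of loss at most $\mathrm{OPT}+\varepsilon L$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $N=\lceil3m/\varepsilon\rceil$ and $\Gamma=\{jd_i/N: i\in T,\ j=0,\dots,N\}$.

*Rounding.* Take an optimal design with an optimal equilibrium $(\hat\alpha,\hat\beta)$ and threshold $c$. Round $\lambda(\hat\alpha)$ and each $\hat\alpha_id_i$ down to $\Gamma$, obtaining $\lambda$ and $\alpha_i^\circ d_i$. This rounding is monotone, and it fixes the coordinates of $\hat\alpha$ that equal $0$ or $1$. So $(\alpha^\circ,\hat\beta)$ still satisfies (A) and (D). Moreover,
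$$\Lambda(\alpha^\circ,\hat\beta)\le\mathrm{OPT},\qquad\Bigl|k_a-\sum_i\alpha_i^\circ\Bigr|\le\frac mN.$$

Enumerate $\lambda\in\Gamma$ and the smallest cell $I=[a,b]$ containing $c$. An *option* for target $i$ is a value $\alpha_i\in[0,1]$ with $\alpha_id_i\in\Gamma$ and $I\subseteq K_i$. Its cost is $f_i=\alpha_i\ell_i+\min(\alpha_id_i,\lambda)\in[0,L]$. For the correct $\lambda$ and $I$, the vector $\alpha^\circ$ is a selection of options satisfying (5).

*Preserving both sides of (5).* Partition the targets into three sets.

- $T_1=\{i:u_i^-\le a\}$. Here $h_i^-(b)\le0$, so every option has $\sigma_i(b)\in\{0,1\}$.
- $T_2=\{i:p_i^+\ge b\}$. Here $h_i^+(a)\ge1$, so every option has $\tau_i(a)\in\{0,1\}$.
- $T_3$ consists of the rest. Here some point of $I$ lies strictly between $p_i^+$ and $u_i^-$. By Observation 2, the only possible option is $\theta_i$.

We run a knapsack-style dynamic program (cf. Ibarra and Kim, 1975) on each of $T_1$ and $T_2$. Both record the integers $\sum_i\lfloor N\alpha_i\rfloor$ and $\sum_i\lfloor Nf_i/L\rfloor$. On $T_1$ we also record the integer $\sum_i\sigma_i(b)$, and for each record we store a selection maximizing $\sum_i\tau_i(a)$. On $T_2$ we also record the integer $\sum_i\tau_i(a)$, and we store a selection minimizing $\sum_i\sigma_i(b)$. There are polynomially many records.

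Combine every pair of stored selections with the forced options on $T_3$. The pair with the same records as $\alpha^\circ$ satisfies (5). By (1), it also satisfies
$$\Bigl|k_a-\sum_i\alpha_i\Bigr|\le\frac{2m}N,\qquad\sum_if_i-\lambda k_d\le\mathrm{OPT}+\frac{mL}N.$$

Over all $\lambda$ and $I$, consider the combinations that satisfy (5) and the first of these inequalities. Take one minimizing $\sum_if_i-\lambda k_d$. Lemma 6 gives a design and a strategy $\beta$ satisfying (A) and (D). By (1) and Lemma 8, this design has an equilibrium of loss at most $\mathrm{OPT}+3mL/N\le\mathrm{OPT}+\varepsilon L$. ∎

## 5. Conclusion

Although a Nash equilibrium of an additive security game is easy to compute, choosing the attacker's payoffs optimally is hard even with one resource per player. Under ETH, exact optimization requires time exponential in the overlap of the intervals. Under SETH, the restriction to endpoints requires time essentially linear in $W$, even for disjoint intervals. Our algorithms attain both dependences, with distinct payoffs assumed in the endpoint case. The two problems differ in approximability: the interval problem has an additive approximation scheme, while the endpoint problem has none unless P = NP.

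The following questions remain open.

- Can the additive error in Theorem 5 be replaced by a factor of $1+\varepsilon$?
- Do Theorems 4 and 5 have analogues when a design is judged by its worst equilibrium? Theorems 1 and 2 already apply in that setting.
- What is the smallest possible base of the exponential in $\kappa$?
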